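# Adversarial flows beyond the budget time: The distributional attack does not decouple

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weigand, Roith and Burger describe distributional adversarial attacks as ∞-curves of maximal slope. They prove that these curves are superpositions of attacks on single inputs up to time $\varepsilon$, where $\varepsilon$ is the budget. They conjecture that this persists for all times once the budget is imposed as a Wasserstein constraint. We disprove the conjecture and show that the horizon $\varepsilon$ is sharp. For data with a density in dimension at least two, a superposition of single attacks fails to be a curve of maximal slope under explicit local conditions, which least-squares losses already satisfy. There is no approximate version either: we construct a loss for which the curve of maximal slope is unique and almost attains the optimal gain, while every single attack gains almost nothing. Finally, for a smooth loss and two data points, curves of maximal slope can cease to exist exactly at time $\varepsilon$.

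## 1 Introduction

This paper concerns the gradient flow description of adversarial attacks by Weigand, Roith and Burger [11]. Let $L(x)$ be the loss of a classifier at the input $x\in\mathbb R^d$, for a fixed label. An adversary with budget $\varepsilon>0$ tries to maximize $L$ on the closed ball $B(a)$ of radius $\varepsilon$ around a data point $a$. A standard method is the iterative fast gradient sign method, IFGSM [7, 8]. By [11], its limits for vanishing step size are ∞-curves of maximal slope of $-L+\chi_{B(a)}$, where $\chi$ is the indicator function of convex analysis.

A distributional adversary instead moves the whole data distribution $\mu_0$ and minimizes
$$
\mathcal F(\mu):=-\int L\,d\mu+\chi_{\{W_\infty(\cdot,\mu_0)\le\varepsilon\}}(\mu). \tag{DistAtt}
$$
As a static problem this decouples, since $\min\mathcal F=-\int\max_{B(a)}L\,d\mu_0(a)$. The dynamic counterpart is proved in [11, Sec. 5.2] on the interval $[0,\varepsilon]$, where the constraint plays no role. In [11, Sec. 6], the authors conjecture it on every interval: along an ∞-curve of maximal slope of $\mathcal F$, almost every particle should solve the differential inclusion of the single attack in the ball around its starting point. We use one label throughout, so that their label-preserving transport distance is $W_\infty$.

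The obstruction is that the constraint only asks for *some* assignment of particles to data points, which we call their *anchors*. Particles may exchange anchors as they move.

The static side of this idea is classical. Rearrangements give the optimality conditions of Brenier [5] and, for $W_\infty$, those of Champion, De Pascale and Juutinen [6]. The closest work we know is by Abdollahpoorrostam et al. [1], who treat a quadratic transport penalty. They prove that per-sample gradient ascent is monotone in dimension one. They also compute a planar two-point example in which it violates cyclical monotonicity, and propose reassigning the samples. They do not study a metric gradient flow. We know of no earlier result that decides the conjecture, or the existence of the flow of (DistAtt).

### 1.1 Setup

We equip $\mathbb R^d$ with a norm $\|\cdot\|$, which is either $\ell^\infty$ or the Euclidean norm $|\cdot|$. We assume that $L\in C^\infty(\mathbb R^d)$ and that $\mu_0$ is a compactly supported probability measure. Lebesgue measure is denoted by $\mathcal L^d$.

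**Flows.** A coupling $\gamma$ of $\mu_0$ and $\nu$ is *admissible* if $x\in B(a)$ for $\gamma$-a.e. $(a,x)$. If one exists, that is, if $\mathcal F(\nu)<\infty$, we call $\nu$ *feasible*. The local slope [3] is
$$
|\partial\mathcal F|(\nu):=\limsup_{\tilde\nu\to\nu}\frac{(\mathcal F(\nu)-\mathcal F(\tilde\nu))^+}{W_\infty(\nu,\tilde\nu)}.
$$
A *flow* on $[0,T]$ is a curve $(\mu_t)$ of feasible measures that starts at $\mu_0$, is 1-Lipschitz in $W_\infty$, and satisfies
$$
\frac{d}{dt}\int L\,d\mu_t\ge|\partial\mathcal F|(\mu_t)\quad\text{for a.e. }t. \tag{1.1}
$$
The functional $\mathcal F$ is Lipschitz on its closed domain. Hence flows are exactly the ∞-curves of maximal slope with respect to $|\partial\mathcal F|$, in the sense of [11], that start at $\mu_0$.

**Representing measures.** By Lisini's theorem [10, Thm. 3.1], every 1-Lipschitz curve $(\mu_t)$ has a *representing measure*. This is a probability measure $\eta$ on 1-Lipschitz curves $u:[0,T]\to\mathbb R^d$ under which $u(t)$ has law $\mu_t$. For every such $\eta$,
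$$
\frac{d}{dt}\int L\,d\mu_t=\int\nabla L(u(t))\cdot u'(t)\,d\eta(u)\quad\text{for a.e. }t. \tag{1.2}
$$

**Attacks.** For $x\in B(a)$, let $T_a(x)$ be the closed tangent cone of $B(a)$ at $x$. The slope of $-L+\chi_{B(a)}$ is
$$
s(a,x):=\max\{\nabla L(x)\cdot v: v\in T_a(x),\ \|v\|\le1\}.
$$
Every 1-Lipschitz curve in $B(a)$ satisfies $\nabla L(u)\cdot u'\le s(a,u)$ a.e. It is an *attack* from $a$ if $u(0)=a$ and equality holds a.e. By [11, Sec. 3.2], this is equivalent to the conjectured differential inclusion. A 1-Lipschitz curve is *free* if $\nabla L(u)\cdot u'=\|\nabla L(u)\|_*$ a.e.

For $\ell^\infty$, being free means that $u_i'=\operatorname{sign}\partial_iL(u)$ a.e. where $\partial_iL(u)\ne0$. Attacks follow the same rule, except that a coordinate stops when it is pushed against a face of $B(a)$.

**Decoupled curves.** A curve starting at $\mu_0$ is *decoupled* if it has a representing measure concentrated on attacks. Attacks exist from every point [11, Sec. 3.1], and they form a closed set because $s$ is lower semicontinuous. By measurable selection, decoupled curves therefore always exist. In its weakest form, the conjecture says that *every flow is decoupled*.

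### 1.2 Main results

The conjecture holds if $T\le\varepsilon$ or $d=1$ (Proposition 2.3). Neither restriction can be relaxed.

**Failure under local conditions (Theorems 3.1 and 3.5):** *Let $\mu_0\ge c\mathcal L^d$ near a point $p$, with $c>0$, and let $\varepsilon$ be small. For $\ell^\infty$, suppose that the sign gradient flow switches transversally at $p$. Then no flow on $[0,T]$ with $T>\varepsilon$ is decoupled. For $\ell^2$, the same holds for $T\ge\varepsilon+C\varepsilon^2$ if the curvature of the gradient line through $p$ has nonzero derivative there.*

For targeted $\ell^\infty$ attacks on injective linear least-squares models, the dividing line is exactly diagonal dominance of the Hessian (Corollary 3.2). Moreover, flows of empirical measures can converge to a curve that is not a flow (Corollary 3.4). These results do not assert that a flow exists. The next one gives a counterexample in which it does.

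**No approximate decoupling (Theorem 4.1):** *Let $\mu_0$ be uniform on $[-1,1]^2$, with the $\ell^\infty$ norm, and let $0<\delta<\varepsilon<1$. There are a smooth loss and a time $T$ with the following properties. The flow on $[0,T]$ exists, is unique and raises the mean loss by at least $\varepsilon-\delta$. The optimal increase is at most $\varepsilon+\delta$. No attack ever raises the loss by more than $\delta$.*

**Non-existence (Theorem 5.1):** *In $(\mathbb R^3,\ell^\infty)$, there are a smooth loss and a two-point data distribution for which a flow on $[0,T]$ exists if and only if $T\le\varepsilon$.*

The relaxed slope offers no general way out, since it need not be an upper gradient of $\mathcal F$ (Proposition 5.2).

### 1.3 Outline

Section 2 bounds the slope from below by exchanging anchors. Section 3 applies this bound to decoupled curves. Sections 4 and 5 contain the two constructions.

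## 2 Exchanging anchors

The following lemma moves the anchors along a divergence-free field, which leaves the data distribution unchanged.

**Lemma 2.1 (Exchange of anchors).** *Let $\gamma$ be an admissible coupling of $\mu_0$ and $\nu$.*

*(i) We have $|\partial\mathcal F|(\nu)\ge\int s\,d\gamma$.*

*(ii) Suppose that $\gamma\ge c\,(\mathrm{id},X)_\#\mathcal L^d|_V$ for a bounded open set $V$, a Borel map $X$ and $c>0$. Let $w\in C_c^\infty(V;\mathbb R^d)$ be divergence-free. Let $v:V\to\mathbb R^d$ be Borel with $\|v\|\le1$ and*
$$
\sup_{a\in V}\operatorname{dist}\big(X(a)+\tau(v(a)-w(a)),B(a)\big)=o(\tau)\quad\text{as }\tau\downarrow0. \tag{2.1}
$$
*Then*
$$
|\partial\mathcal F|(\nu)\ge\int s\,d\gamma+c\int_V\big[\nabla L(X(a))\cdot v(a)-s(a,X(a))\big]\,da. \tag{2.2}
$$

*Proof.* Let $r_\tau(a,x)$ be a measurable choice of a maximizer of $L$ on $B(a)\cap\{\|\cdot-x\|\le\tau\}$, see [2, Thm. 18.19]. As $\tau\downarrow 0$, the sets $(B(a)-x)/\tau$ increase to a cone that is dense in $T_a(x)$. Therefore
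$$
\frac{L(r_\tau(a,x))-L(x)}{\tau}\to s(a,x)\quad\text{boundedly on }\operatorname{supp}\gamma. \tag{2.3}
$$
The feasible competitors $(r_\tau)_\#\gamma$ now give (i).

For (ii), we treat $\gamma-c(\mathrm{id},X)_\#\mathcal L^d|_V$ in the same way. For the remaining mass, (2.1) provides measurable points $Z_\tau(a)\in B(a)$ with $Z_\tau=X+\tau(v-w)+o(\tau)$. Let $\Phi_\tau$ be the flow map of $w$ and put
$$
Y_\tau(a):=Z_\tau(a)+\Phi_\tau(a)-a\in B(\Phi_\tau(a)).
$$
Since $\Phi_\tau$ preserves $\mathcal L^d|_V$, replacing $(\mathrm{id},X)$ by $(\Phi_\tau,Y_\tau)$ again gives an admissible coupling. We have $Y_\tau=X+\tau v+o(\tau)$ uniformly. The new second marginal is thus within $\tau+o(\tau)$ of $\nu$, and Taylor's formula yields (2.2). ∎

A decoupled curve raises the mean loss at the rate $\int s\,d\gamma_t$, where $\gamma_t$ is the law of $(u(0),u(t))$. So it is not a flow if the last integral in (2.2) can be made positive for all $t$ in an interval.

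Away from the constraint, we recover the characterization of [11, Sec. 4.3].

**Lemma 2.2.** *Let $\eta$ represent a curve $(\mu_t)$ that starts at $\mu_0$ and satisfies $W_\infty(\mu_t,\mu_0)<\varepsilon$ for $t<T$. Then $(\mu_t)$ is a flow on $[0,T]$ if and only if $\eta$ is concentrated on free curves.*

*Proof.* In the open ball we have $|\partial\mathcal F|(\nu)=\int\|\nabla L\|_*\,d\nu$. Taylor's formula gives the upper bound, and moving every point by $\tau$ in a steepest direction gives the lower bound. The claim follows from (1.1) and (1.2). ∎

**Proposition 2.3.** *(i) If $\eta$ represents a flow and $\eta$-a.e. curve $u$ stays in $B(u(0))$, then $\eta$ is concentrated on attacks.*

*(ii) For $T\le\varepsilon$, the flows are exactly the decoupled curves.*

*(iii) For $d=1$, every flow is decoupled.*

*Proof.* For (i), Lemma 2.1(i) gives
$$
\int\nabla L(u)\cdot u'\,d\eta\ge|\partial\mathcal F|(\mu_t)\ge\int s(u(0),u(t))\,d\eta
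$$
for a.e. $t$. The integrands satisfy the opposite inequality, so they agree a.e.

For (ii), attacks and free curves coincide on $[0,\varepsilon]$, and Lemma 2.2 applies.

For (iii), recall that on the line $W_\infty$ is the uniform distance between quantile functions. The quantiles of $\mu_t$ thus define a representing measure to which (i) applies. ∎

## 3 Local obstructions to decoupling

### 3.1 The $\ell^\infty$ norm

We call $p$ a *switching point* if, for some index $i$,
$$
\partial_iL(p)=0,\qquad \partial_jL(p)\ne0\ \ (j\ne i),\qquad\Big|\sum_{j\ne i}\partial_{ij}L(p)\operatorname{sign}\partial_jL(p)\Big|>|\partial_{ii}L(p)|.
$$
This is the usual condition for the sign gradient flow to cross $\{\partial_iL=0\}$ transversally, see [9, Prop. 4.3]. Switching points persist under $C^2$-small perturbations of $L$.

**Theorem 3.1.** *Consider the $\ell^\infty$ norm, and let $\mu_0\ge c\mathcal L^d$ near a switching point $p$, with $c>0$. For all sufficiently small $\varepsilon$ and all $T>\varepsilon$, no flow on $[0,T]$ is decoupled.*

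*Proof.* **Step 1: The attacks near $p$.** Put $f:=\partial_1L$ and $b_\pm:=(\pm1,1,\dots,1)$. After permuting and reflecting coordinates, we may assume that $f(p)=0$ and that, on a cube $U$ centered at $p$,
$$
\partial_jL>0\ \ (j\ge2),\qquad\nabla f\cdot b_\pm\ge c_0>0,\qquad\partial_{12}L\ne0,\qquad\mu_0\ge c\mathcal L^d. \tag{3.1}
$$
Let $3\varepsilon$ be at most the radius of $U$. By the implicit function theorem, there are a small neighborhood $V$ of $p-\frac\varepsilon4b_-$ and a smooth function $\sigma:V\to(\varepsilon/5,\varepsilon/3)$ with $f(a+\sigma(a)b_-)=0$.

Consider an attack from $a\in V$. Up to time $\varepsilon$, its velocity lies on the segment $[b_-,b_+]$, so $f$ increases along it at a rate of at least $c_0$. Its velocity is therefore $b_-$ before time $\sigma(a)$ and $b_+$ afterwards, and $f(u(\varepsilon))\ge2c_0\varepsilon/3$.

Hence there is $t_1\in(\varepsilon,6\varepsilon/5)$ such that, for $t\in[\varepsilon,t_1]$, every attack from $a\in V$ is at
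$$
X(a)=(a_1+t-2\sigma(a),\ a_2+\varepsilon,\dots,a_d+\varepsilon).
$$
Moreover, $|X_1(a)-a_1|\le4\varepsilon/5$ and $s(a,X(a))=f(X(a))>0$.

**Step 2: The exchange.** Choose a nonzero $\varphi\in C_c^\infty(V)$ with $\varphi\,\partial_{12}L\ge0$ and $|\nabla\varphi|\le1$. Set
$$
w:=\partial_2\varphi\,\mathbf e_1-\partial_1\varphi\,\mathbf e_2,\qquad v:=\mathbf e_1-\partial_1\varphi\,\mathbf e_2.
$$
Then $v-w$ is parallel to $\mathbf e_1$, so (2.1) holds. The last integral in (2.2) equals
$$
-\int_V\partial_2L(X)\,\partial_1\varphi\,da=\int_V\varphi\,\partial_{12}L(X)\,(1-2\partial_1\sigma)\,da .
$$
Implicit differentiation gives $1-2\partial_1\sigma=(\nabla f\cdot b_+)/(\nabla f\cdot b_-)>0$, with the gradients taken at $a+\sigma(a)b_-$. The integral is thus positive for every $t\in[\varepsilon,t_1]$. ∎

For targeted attacks on linear models, this leads to an exact criterion.

**Corollary 3.2.** *Consider the $\ell^\infty$ norm and any $\varepsilon>0$. Let $L(x)=-\frac12|Wx-y|^2$ with $A:=W^\top W$ invertible.*

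*(i) If $A_{ii}\ge\sum_{j\ne i}|A_{ij}|$ for all $i$, then for all $\mu_0$ and $T$ the flows are exactly the decoupled curves.*

*(ii) Otherwise, there is a uniform distribution $\mu_0$ on a cube for which no flow on $[0,T]$ with $T>\varepsilon$ is decoupled.*

*Proof.* (i) Along a free curve, $g=\nabla L(u)$ satisfies $|g_i|'\le-A_{ii}+\sum_{j\ne i}|A_{ij}|\le0$ a.e. where $g_i\ne0$. So each $g_i$ either vanishes at time $\varepsilon$ or keeps a strict sign on $[0,\varepsilon]$. In the second case, $u_i(\varepsilon)=u_i(0)+\varepsilon\operatorname{sign}g_i$. By strict concavity, $u(\varepsilon)$ is the unique maximizer of $L$ on $B(u(0))$.

By Proposition 2.3(ii), flows and decoupled curves therefore agree up to time $\varepsilon$, when they reach the unique minimizer of $\mathcal F$. For both notions, the constant continuation is allowed and is the only one.

(ii) Suppose that row $i$ violates the condition. Choose $p$ with $\partial_iL(p)=0$ and $\partial_jL(p)=R\operatorname{sign}A_{ij}$ for $j\ne i$, where we use $\operatorname{sign}0:=1$. This is a switching point. For large $R$, the conditions on $L$ in (3.1) hold on the cube of radius $3\varepsilon$ around $p$. Take $\mu_0$ uniform on this cube. ∎

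### 3.2 Empirical measures

The exchange above needs a continuum of anchors. Finitely many anchors can be locked in place by a single coordinate.

**Proposition 3.3.** *Consider the $\ell^\infty$ norm. Let $\mu_0=\sum_{i=1}^Nm_i\delta_{a^i}$, where the last coordinates $a_d^i$ are distinct, and let $\partial_dL>0$ on $\bigcup_iB(a^i)$. Then for every $T$ the flows are exactly the decoupled curves.*

*Proof.* Order the points so that $a_d^i-a_d^{i+1}\ge\rho>0$. Suppose that $\sum_im_i\nu_i$ is feasible, where each $\nu_i$ is a probability measure on $\{x_d>a_d^i+\varepsilon-\rho\}$. Then $\nu_i$ cannot use an anchor $a^j$ with $j>i$. By induction on $i$, it uses all of $a^i$ and nothing else. In particular,
$$
\nu_i(B(a^i))=1. \tag{3.2}
$$

Every attack from $a^i$ has $u_d(t)=a_d^i+\varepsilon$ for $t\ge\varepsilon$. Take a decoupled curve at such a time, and a feasible competitor at distance $\tau<\rho$. By (3.2), an optimal transport to the competitor keeps each particle in its own ball. Then (2.3) gives $|\partial\mathcal F|(\mu_t)\le\int s\,d\gamma_t$. Together with Proposition 2.3(ii), this shows that the curve is a flow.

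Conversely, let $\eta$ represent a flow. Suppose that it is concentrated on attacks up to some time $t_0\ge\varepsilon$, as is true for $t_0=\varepsilon$. By (3.2), almost all curves stay in their own balls up to time $t_0+\rho$. We apply Proposition 2.3(i) and iterate. ∎

**Corollary 3.4 (Flows are not stable under sampling).** *Consider the $\ell^\infty$ norm. Let $\mu_0$ be uniform on a small cube around a switching point, let $\varepsilon$ be small, and let $T>\varepsilon$. Almost surely, the empirical measures of $N$ independent samples have flows, each for its own functional (DistAtt), that converge narrowly at every time to a curve that is not a flow for $\mu_0$.*

*Proof.* We may assume that $\partial_dL>0$ near the cube. Let $\eta$ be concentrated on attacks, with initial law $\mu_0$, and draw $u^1,u^2,\dots$ independently from $\eta$. By Proposition 3.3, the curves $\frac1N\sum_{n\le N}\delta_{u^n(t)}$ are almost surely flows. They converge to the decoupled curve represented by $\eta$, which is not a flow by Theorem 3.1. ∎

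### 3.3 The Euclidean norm

Where $g:=\nabla L\ne0$, we write $n:=g/|g|$, $\kappa:=(Dn)n$ and $k:=|\kappa|$. Thus $k$ is the curvature of the gradient lines. Where $k>0$, we put $N:=\kappa/k$, which is orthogonal to $n$.

**Theorem 3.5.** *Consider the Euclidean norm. Let $\mu_0\ge c\mathcal L^d$ near a point $p$ with $g(p)\neq0$ and $k(p)>0$, where $c>0$. Assume one of the following at $p$:*

*(a) $n\cdot\nabla k\ne0$;*

*(b) $\nabla L$, $\nabla|g|$ and $\nabla k$ are linearly independent.*

*Then for all small $\varepsilon$ and all $T\ge\varepsilon+k(p)\varepsilon^2/4$, no flow on $[0,T]$ is decoupled.*

*If (b) holds and $g\neq0$ on $\operatorname{supp}\mu_0$, then every decoupled curve even satisfies*
$$
\frac{d}{dt}\int L\,d\mu_t\le C\varepsilon\qquad\text{and}\qquad|\partial\mathcal F|(\mu_t)\ge\frac1C
$$
*a.e. on a time interval, with $C$ independent of $\varepsilon$.*

*Proof.* **Step 1: Reaching the sphere.** Let $a$ range over a compact set on which $g\neq0$. All error terms below are uniform on this set. An attack solves $u'=n(u)$ until the time $t_0$ at which it reaches $\partial B(a)$. From $u=a+tn(a)+\frac{t^2}2\kappa(a)+O(t^3)$ we get $t_0=\varepsilon+O(\varepsilon^3)$. Put
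$$
e:=\frac{u-a}{|u-a|},\qquad\theta:=n(u)-(n(u)\cdot e)e .
$$
At time $t_0$ we have $n(u)\cdot e=1+O(\varepsilon^2)$ and $\theta=\frac\varepsilon2\kappa(a)+O(\varepsilon^2)$.

While $n(u)\cdot e>0$, the attack stays on the sphere, because $|u-a|$ would increase in the interior. On the sphere, $s(a,u)=|g(u)||\theta|$. Where $\theta\ne0$, the velocity is $m:=\theta/|\theta|$, and $e'=m/\varepsilon$ gives
$$
\theta'=-\frac{\sqrt{1-|\theta|^2}}{\varepsilon}\,m-\frac{|\theta|}{\varepsilon}\,e+O(1).
$$
For small $\varepsilon$, it follows that $|\theta|$ decreases wherever $0<|\theta|\le\frac12$. By continuity, for all $t\ge t_0$,
$$
\theta=O(\varepsilon),\qquad s(a,u)=O(\varepsilon),\qquad\theta'=-m/\varepsilon+O(1)\ \text{ where }\theta\ne0. \tag{3.3}
$$

**Step 2: The constraint force.** Let $V$ be a small ball around $p$ on which $k\ge\frac23k(p)$ and $\mu_0\ge c\mathcal L^d$. Let $t=\varepsilon+\sigma\varepsilon^2/2$, with $\sigma$ in a compact interval $J\subset(0,k(p)/2)$ to be chosen independently of $\varepsilon$. Then $t>t_0$ for small $\varepsilon$.

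For $a\in V$, (3.3) shows that $|\theta|$ stays above a fixed positive multiple of $\varepsilon$ on $[t_0,t]$. Hence $m'=O(1/\varepsilon)$ on this interval, whose length is $O(\varepsilon^2)$. The attack is unique up to time $t$, since it solves two smooth ODEs in succession. Its position $X(a)$ at time $t$ satisfies
$$
X=a+\varepsilon n+O(\varepsilon^2),\qquad e=n+O(\varepsilon),\qquad\theta=\tfrac\varepsilon2(k-\sigma)N+O(\varepsilon^2),
$$
with $n,k,N$ evaluated at $a$. Since $D^2L\,n=\nabla|g|$, the radial part of $g(X)$ is
$$
\Lambda:=g(X)-|g(X)|\theta=\nabla(L+\varepsilon|g|)(a)-\tfrac\varepsilon2G_\sigma(a)+O(\varepsilon^2),\qquad G_\sigma:=(k-\sigma)|g|N.
$$

Let $w\in C_c^\infty(V;\mathbb R^d)$ be divergence-free, and suppose that $b:=e\cdot w$ satisfies $|b|\le1$. Put $v:=be+\sqrt{1-b^2}\,m$. Then $v-w$ is tangent to the sphere, so (2.1) holds. Also,
$$
g(X)\cdot v-s(a,X)\ge\Lambda\cdot w-C\varepsilon b^2.
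$$
Gradients integrate to zero against $w$. The last integral in (2.2) is therefore at least
$$
-\frac\varepsilon2\int_VG_\sigma\cdot w\,da-C\varepsilon^2\sup|w|-C\varepsilon\sup b^2. \tag{3.4}
$$

**Step 3: Case (a).** The field $G_\sigma$ is curl-free on $V$ for at most one value of $\sigma$. Otherwise both $|g|N$ and $k|g|N$ would be curl-free. Then $\nabla k$ would be parallel to $N$, contradicting (a).

So there are an interval $J$ and a field $w_0=\partial_j\varphi\,\mathbf e_i-\partial_i\varphi\,\mathbf e_j$, with $\varphi\in C_c^\infty(V)$, such that $\int G_\sigma\cdot w_0\le-2$ for all $\sigma\in J$. For $w=\lambda w_0$, expression (3.4) is at least $\varepsilon\lambda(1-C\varepsilon-C\lambda)$. This is positive for small $\lambda>0$ and small $\varepsilon$.

**Step 4: Case (b).** We have $|g|\kappa=\nabla|g|-(n\cdot\nabla|g|)n$. Hence $G_\sigma=(1-\sigma/k)\nabla|g|+\beta\nabla L$ for a smooth function $\beta$. Choose three coordinates in which the three gradients in (b) have nonzero determinant at $p$. Taking curls and cross products in these coordinates,
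$$
\operatorname{curl}G_\sigma\cdot\nabla L=\frac\sigma{k^2}\,(\nabla k\times\nabla|g|)\cdot\nabla L\ne0\quad\text{at }p.
$$
The field $w_0:=\operatorname{curl}(\varphi\nabla L)=\nabla\varphi\times\nabla L$ is divergence-free and orthogonal to $n$. For a suitable $\varphi\in C_c^\infty(V)$, we have
$$
\int G_\sigma\cdot w_0=\int\varphi\operatorname{curl}G_\sigma\cdot\nabla L\le-2\quad\text{for }\sigma\in J:=[k(p)/8,k(p)/4].
$$
Now $e\cdot w_0=O(\varepsilon)$, so we may take $w=\lambda w_0/\varepsilon$ with a small fixed $\lambda>0$. Then (3.4) is at least $\lambda-C\varepsilon$. This proves the first claim and the lower bound on the slope. The upper bound on the rate follows from (3.3), applied on $\operatorname{supp}\mu_0$. ∎

**Remark 3.6.** Conditions (a) and (b) each ask that some polynomial in the derivatives of $L$ up to order three does not vanish at $p$. They are generic for $d\ge2$ and $d\ge3$, respectively. Indeed, they hold at almost every point for $L=\pm\frac12|Wx-y|^2$, as soon as $W$ has two, respectively three, distinct nonzero singular values.

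To check this, put $A=D^2L$ and $q_j=g\cdot A^jg$. Then $k^2=(q_0q_2-q_1^2)/q_0^3$ and $\nabla q_j=2A^{j+1}g$.

- Let $g=v_1+rv_2$, with unit eigenvectors for distinct nonzero eigenvalues $\alpha_1,\alpha_2$, ordered so that $\alpha_2\ne2\alpha_1$. Then $g\cdot\nabla k^2=2r^2(\alpha_2-\alpha_1)^2(\alpha_2-2\alpha_1)+O(r^4)$, which gives (a) for small $r\neq0$.
- Let $g$ be a combination, with nonzero coefficients, of three eigenvectors for distinct nonzero eigenvalues. Then (b) holds unless $2q_1=(\alpha_1+\alpha_2+\alpha_3)q_0$.

## 4 A flow that outperforms every single attack

The exchanges of Section 3 are local and act for a short time. We now show that their cumulative effect can be almost the entire attainable gain. In this section the norm is $\ell^\infty$, and $\lambda$ is the uniform distribution on $Q=[-1,1]^2$.

**Theorem 4.1.** *Let $0<\delta<\varepsilon<1$. There are $T>0$ and $L\in C^\infty(\mathbb R^2)$, with $|L(x)-x_2|\le\delta/2$ and $\|\nabla L\|_1\le3$ on $[-2,2]^2$, such that:*

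*(i) For $\mu_0=\lambda$ there is exactly one flow on $[0,T]$, and it satisfies $\int L\,d\mu_T-\int L\,d\mu_0\ge\varepsilon-\delta$.*

*(ii) Almost surely, the same holds for all large $N$ when $\mu_0$ is the empirical measure of $N$ independent samples from $\lambda$.*

*(iii) Every attack from a point $a\in Q$ satisfies $L(u(t))-L(a)\le\delta$ at all times.*

The bound on $|L(x)-x_2|$ shows that no feasible measure gains more than $\varepsilon+\delta$. The loss will guide the particles up a serpentine whose lanes are longer than the diameter of a budget ball. A single attack cannot reach both ends of the lanes. The population can, because opposite motions in neighboring lanes cancel in distribution.

We need a qualitative form of a known estimate, see [4].

**Lemma 4.2.** *For every $\rho>0$ there is $\rho'>0$ with the following property. If $\nu$ is supported within distance $\rho'$ of $Q$ and $W_1(\nu,\lambda)\le\rho'$, then $W_\infty(\nu,\lambda)\le\rho$.*

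*Proof.* Project $\nu$ onto $Q$. Cut $Q$ into $m^2$ equal squares, numbered so that consecutive squares are adjacent. For small $\rho'$, the mass of the first $j$ squares differs from $j/m^2$ by less than $1/m^2$, for every $j$. The monotone coupling of the indices then moves mass only between equal or consecutive squares. Hence $W_\infty(\nu,\lambda)\le4/m+\rho'$. ∎

*Proof of Theorem 4.1.* **Step 1: The loss.** Fix a smooth $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]$ and is positive exactly on $(-\frac12,\frac12)$. Let $h>0$ be small. On *lane* $j\in\mathbb Z$, which is the strip $|x_2/h-j|\le\frac12$, we use the coordinates $\xi:=(-1)^jx_1$ and $r:=x_2/h-j$. There we set
$$
L(x):=x_2-\frac h{2\pi}\sin\frac{2\pi x_2}h+h^2\zeta(r)\Big(\xi+\frac{r(\xi-1)^3}{20}\Big).
$$
This defines a smooth function on $\mathbb R^2$. From now on, $|x_1|\le2$. Then $L=x_2+O(h)$ and $\|\nabla L\|_1\le2+O(h)$.

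Since $|3r(\xi-1)^2/20|\le27/40$, we have $\partial_\xi L>0$ in the open lane. Furthermore, $\partial_2L\ge1-O(h)$ for $|r|\ge\frac14$, while
$$
\partial_2L=2\sin^2(\pi r)+h(\xi-1)^3/20\quad\text{for }|r|\le\tfrac14 .
$$
Thus $\partial_2L$ is negative in the cusp
$$
D:=\{\xi<1,\ |r|<\omega(\xi)\},\qquad\omega(\xi):=\frac1\pi\arcsin\sqrt{h(1-\xi)^3/40},
$$
and positive outside $\overline D$. Both $\omega$ and $\omega'$ are $O(\sqrt h)$.

**Step 2: Attacks are trapped.** Let $a\in Q$. Since $\varepsilon<1$, either $x_1<1$ on $B(a)$ or $x_1>-1$ on $B(a)$. So for all $j$ of one parity, $\partial_2L<0$ on $B(a)\cap\{x_2=jh\}$. An attack cannot cross these lines upwards. Hence $u_2\le a_2+2h$, and the gain is $O(h)$. This proves (iii).

**Step 3: Free curves.** A free curve has $\xi'=1$ in each open lane. It has $r'=-1/h$ in $D$ and $r'=1/h$ outside $\overline D$. In particular, it crosses lane boundaries upwards without delay.

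As $|\omega'|<1/h$, the upper arc $r=\omega(\xi)$, $\xi<1$, is repelling from both sides and cannot be reached. The lower arc $r=-\omega(\xi)$ is attracting from both sides. A curve that meets it follows it to the tip $(\xi,r)=(1,0)$, and then leaves $\overline D$ because $\xi'=1$. So there is exactly one free curve from every $a$ in the interior of $Q$ that is not on an upper arc. These points have full measure.

The curves move as follows.

- A curve starting above the upper arc enters the next lane within time $h/2$, below the upper arc of that lane.
- A curve below the upper arc stays in its lane until $\xi=1$, and leaves it with $\xi\in[1+h/2,1+h]$.
- In every later lane, it meets the lower arc within time $h/2$. It then passes through the tip and leaves at exactly $\xi=\ell:=1+h/2$.

Let $Z$ be the $4\ell$-periodic triangle wave with $Z(y)=y$ on $[-\ell,\ell]$ and $Z(y)=2\ell-y$ on $[\ell,3\ell]$. For $a$ in lane $j$, put $\sigma(a):=(-1)^j$ below the upper arc and $\sigma(a):=(-1)^{j+1}$ above it. The initial lanes cause a total time shift of $O(h)$, and the later ones cause none. Therefore, uniformly in $a$ and in $t\ge0$,
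$$
u_1(t)=Z(a_1+\sigma(a)t)+O(h),\qquad u_2(t)=a_2+\frac{ht}{2\ell}+O(h). \tag{4.1}
$$

**Step 4: The distribution is almost translated.** Let $\mu_t$ be the law of $u(t)$ for $a\sim\lambda$. Let $\tilde\mu_t$ be its translate by $-\frac{ht}{2\ell}\mathbf e_2$.

Outside a set of measure $O(\sqrt h)$, we have $\sigma(a)=(-1)^{\lceil a_2/h\rceil}$. As $h\to0$, the law of $(a,\sigma(a))$ thus converges to the product of $\lambda$ and a fair sign.

If $y$ is uniform on $[-\ell,\ell]$ and $\sigma$ is an independent fair sign, then $Z(y+\sigma t)$ is uniform on $[-\ell,\ell]$ for every $t$. Indeed, $Z(y-t)=Z(2\ell-y+t)$, so the phase is uniform over a period. Since $Z$ is bounded and 1-Lipschitz, (4.1) yields
$$
\sup_{t\ge0}W_1(\tilde\mu_t,\lambda)\to0\quad\text{as }h\to0.
$$
Also, $\tilde\mu_t$ is supported within distance $O(h)$ of $Q$.

Take $\rho=\delta/5$ in Lemma 4.2. Fix $h$ so small that both quantities are at most $\rho'/2$, and that the other $O(h)$ terms above are at most $\delta/10$. Define $T$ by $hT/(2\ell)=\varepsilon-\delta/2$. For $t\le T$, we get
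$$
W_\infty(\mu_t,\mu_0)\le\frac{ht}{2\ell}+W_\infty(\tilde\mu_t,\lambda)+W_\infty(\lambda,\mu_0)\le\varepsilon-\frac\delta2+2\rho<\varepsilon. \tag{4.2}
$$
By Lemma 2.2, $(\mu_t)$ is a flow, and by (4.1) it gains at least $\varepsilon-\delta$.

Any other flow consists of free curves until it first reaches distance $\varepsilon$ from $\mu_0$. Up to that time it agrees with $(\mu_t)$, so by (4.2) it never reaches this distance. This proves (i).

For (ii), the empirical measures of the sampled free curves converge almost surely in $W_1$ on $C([0,T];\mathbb R^2)$. Each of these curves satisfies (4.1). For large $N$, Lemma 4.2 thus applies to all the translated time marginals, including the initial one. Then (4.2) and the rest of the argument hold unchanged. ∎

By (4.1), almost every particle of this flow sweeps across the full width of $Q$, however small $\varepsilon$ is. The constraint is never active, so the example does not depend on how the slope is defined on the boundary of the Wasserstein ball.

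## 5 Non-existence beyond the budget time

### 5.1 Two data points

**Theorem 5.1.** *Consider $(\mathbb R^3,\ell^\infty)$ and any $\varepsilon>0$. There are $L\in C^\infty(\mathbb R^3)$ and $\mu_0=\frac12(\delta_{a^1}+\delta_{a^2})$ such that a flow on $[0,T]$ exists if and only if $T\le\varepsilon$.*

One particle will rest at a point where it can use either anchor. The other may then move in the union of the two balls. It meets a sequence of stages accumulating at time $\varepsilon$, and must change its anchor in a stage exactly if it has not done so in an earlier one. This has the logical form of Yablo's paradox [12].

*Proof.* Existence for $T\le\varepsilon$ follows from Proposition 2.3(ii). By scaling, we may take $\varepsilon=1$. We write points as $(x,y,z)$ and set
$$
a^1:=(-1,-\tfrac12,-\tfrac12),\qquad a^2:=(-\tfrac12,-1,0),\qquad B_i:=B(a^i).
$$
The cube of radius $\frac12$ around $a^2$ lies in $B_1\cap B_2$. Inside $O:=(-\frac12,\frac12)^3$, the balls are $B_1=\{x\le0\}$ and $B_2=\{y\le0\}$.

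**Step 1: The loss.** Let $P$ be a primitive of the smooth function $\beta$ defined by
$$
\beta(y)=e^{1/y}\ \ (y<0),\qquad\beta(0)=0,\qquad\beta(y)=e^{-1/y}\sin(1/y)\ \ (y>0).
$$
Suppose that a Lipschitz function $y(t)$ satisfies
$$
y'=\operatorname{sign}\beta(y)\quad\text{a.e. where }\beta(y)\ne0. \tag{5.1}
$$
It cannot cross a level with $\beta<0$ upwards, or a level with $\beta>0$ downwards. Both kinds of levels accumulate at $0$ from above. So a positive solution stays positive, while a solution with $y(0)\le0$ equals $\min\{y(0)+t,0\}$.

For $n\ge2$ and $r=7^{-n}$, *stage $n$* is the range $z\in[r,7r]$. It has four phases, each with a planar function $H_{n,j}$:

| Phase $j$ | Range of $z$ | $H_{n,j}(x,y)$ |
|---|---|---|
| 1 | $(r,2r)$ | $-x^2+P(y)$ |
| 2 | $(2r,4r)$ | $x+P(y)$ |
| 3 | $(4r,6r)$ | $-x+P(y)$ |
| 4 | $(6r,7r)$ | $-M_nx+(1-\zeta(x/r))P(y)+\zeta(x/r)\,y$ |

Here $\zeta$ is smooth, with $\zeta=0$ on $(-\infty,-2]$ and $\zeta=1$ on $[-1,\infty)$. The constant $M_n$ is so large that $\partial_xH_{n,4}<0$ for $|y|\le1$. Define
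$$
L:=(z+1)\alpha(x)+\psi(z)(x+P(y))+\sum_{n,j}\varphi_{n,j}(z)H_{n,j}(x,y),
$$
with smooth functions chosen as follows.

- $\alpha$ is nondecreasing, has the sign of $x+\frac34$, and equals $1$ for $x\ge-\frac12$.
- $\psi\ge0$ is positive exactly for $z<0$, and constant for $z\le-\frac14$.
- $\varphi_{n,j}\ge0$ is positive exactly in phase $j$ of stage $n$.

We scale $\psi$ and the $\varphi_{n,j}$ down so that the series converges in $C^\infty_{\rm loc}$, and so that $\partial_zL>0$ on $[-2,2]^3\cap\{x\ge-\frac12\}$. Finally, we modify $L$ within distance $\frac14$ of $a^2$ to make $a^2$ a strict local maximum. This only affects points with $y\le-\frac34$.

**Step 2: Reduction to one particle.** Suppose that $\eta$ represents a flow on $[0,T]$ with $T>1$. We may assume that $T<\frac98$. By Lemma 2.2, almost every curve is free on $[0,1]$. The free curve from $a^2$ is constant.

For $-1\le z<0$ and $y>-\frac34$, we have $\partial_xL>0$ and $\partial_yL=\psi(z)\beta(y)$. If in addition $z\le-\frac14$, then $\partial_zL=\alpha(x)$. Recall also that $\partial_zL>0$ once $x\ge-\frac12$. The free curve from $a^1$ is therefore
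$$
\big(t-1,\ \min\{t-\tfrac12,0\},\ |t-\tfrac14|-\tfrac34\big),
$$
and it reaches the origin at time $1$.

On $[1,T]$, the curves from $a^2$ thus stay in the interior of $B_1\cap B_2$. Almost all curves from $a^1$ stay in $O\cap(B_1\cup B_2)$, because $\mu_t$ is feasible. Put
$$
s^*(p):=\max\{s(a^i,p):p\in B_i\}.
$$
At time $t$, assign each particle from $a^1$ to an anchor that attains this maximum. Then use the particles from $a^2$ to fill the remaining capacity of both anchors. This coupling is admissible, so Lemma 2.1(i) gives $|\partial\mathcal F|(\mu_t)\ge\int s^*\,d\mu_t$.

On the other hand, the velocity of a curve in $B_1\cup B_2$ lies in the tangent cone of one of the balls containing its position. Hence $\nabla L(u)\cdot u'\le s^*(u)$ a.e. By (1.1) and (1.2), there is a 1-Lipschitz curve $u=(x,y,z)$ in $O\cap(B_1\cup B_2)$ with
$$
u(1)=0,\qquad\nabla L(u)\cdot u'=s^*(u)\quad\text{a.e. on }[1,T].
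$$

**Step 3: The rules of motion.** Away from the line $x=y=0$, the union of the balls is locally the whole space or a coordinate half-space. The maximization then separates by coordinates.

At almost every time spent on that line, $x'=y'=0$. But on the line,
$$
s^*\ge\partial_zL+\max\{|\partial_xL|,|\partial_yL|\}.
$$
So $z'=1$ and $\partial_xL=\partial_yL=0$ at almost all such times.

It follows that $z=t-1$. Writing $H$ for the function of the current phase, we also have a.e.:

- If $\partial_xH\ne0$, then $x'=\operatorname{sign}\partial_xH$, except that $x'=0$ when $x=0<y$ and $\partial_xH>0$.
- The same holds with $x$ and $y$ interchanged.

Since $\beta(0)=0$, the function $y$ obeys (5.1) whenever $\partial_yH=\beta(y)$.

**Step 4: The contradiction.** Consider a stage that is completed before time $T$. At its start, $|x|,|y|\le r$. At the end of phase 1, we therefore have $x=0$ and $y\ge0$.

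*Case A: $y>0$ at that time.* Then $y$ stays positive in phases 2 and 3. The coordinate $x$ is blocked at $0$ in phase 2 and moves to $-2r$ in phase 3. In phase 4 it decreases further, so $\partial_yH=\beta(y)$. Hence (5.1) holds throughout the stage, and $y>0$ at its end.

*Case B: $y=0$ at that time.* Then $y$ stays zero in phases 2 and 3, while $x$ moves to $2r$ and back to $0$. In phase 4 we have $x\in[-r,0)$ and $\partial_yH=1$. Hence $y=r>0$ at the end of the stage.

So every completed stage ends with $y>0$. But every stage is preceded by another one. Every completed stage therefore begins with $y>0$, and falls under Case A. Consequently, (5.1) holds on a whole interval $(1,t_1)$. Since $y(1)=0$, this forces $y\equiv0$ on that interval, which is a contradiction. ∎

### 5.2 The relaxed slope

The existence theorem of [11] assumes that the slope is lower semicontinuous. As an alternative, [11, Sec. 2.1] allows its sequentially lower semicontinuous envelope $|\partial^-\mathcal F|$, provided that this is an upper gradient. That hypothesis can fail even for a quadratic loss.

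**Proposition 5.2.** *In $(\mathbb R^2,\ell^\infty)$, let $\varepsilon=1$ and $L(x,y)=x^2+(1+x)y$, and let $\mu_0$ be uniform on $\{0\}\times[-1,0]$. There is a 1-Lipschitz curve along which $\mathcal F$ decreases at the rate $\frac12$, while $|\partial^-\mathcal F|=0$. This holds whether the envelope is taken in the narrow topology or in $W_\infty$.*

*Proof.* For measurable $f:[0,1]\to[0,1]$, the measure
$$
\nu_f:=\delta_1\otimes f\,dy+\delta_{-1}\otimes(1-f)\,dy
$$
is feasible. We first show that its slope vanishes if $f=\mathbf 1_I$ for a finite union of intervals $I$.

Consider a transport $(\pm1,y)\mapsto(\tilde x,\tilde y)$ to a feasible measure, with displacements at most $\tau$. Since $|\tilde x|\le1$, we have $L(\tilde x,\tilde y)\le L(\pm1,\tilde y)$ for small $\tau$. The gain is thus at most the mean of $2\cdot\mathbf 1_I(y)(\tilde y-y)$.

By feasibility, the law of $\tilde y$ is stochastically dominated by the uniform law of $y$. For the nondecreasing function $\Psi(y):=\mathcal L^1(I\cap(-\infty,y])$, the mean of $\Psi(\tilde y)-\Psi(y)$ is therefore nonpositive. This difference equals $\mathbf 1_I(y)(\tilde y-y)$ unless $y$ is within $\tau$ of $\partial I$, and then the error is at most $\tau$. Hence the gain is $O(\tau^2)$, and the slope is zero.

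Every $\nu_f$ is a $W_\infty$-limit of such measures, as one sees by matching the integrals of $f$ and $\mathbf 1_I$ on the cells of a fine grid. So $|\partial^-\mathcal F|(\nu_f)=0$ for all $f$.

Now take $f_t:=\frac12\mathbf 1_{[t,t+1/2]}$ for $t\in[0,\frac12]$. To pass from $\nu_{f_t}$ to $\nu_{f_{t+\tau}}$, move the mass on the right line up by $\tau$. On the left line, move the portion $f_{t+\tau}\le1-f_t$ down by $\tau$. Thus the curve is 1-Lipschitz, and $\int L\,d\nu_{f_t}=\frac98+\frac t2$. ∎

## 6 Conclusion and outlook

For general smooth losses, the description of the distributional adversary in [11] cannot be continued past the time $\varepsilon$. Beyond it, superpositions of single attacks can fail to have maximal slope, the true flow can outperform them by an arbitrary factor, and the flow need not exist.

Two questions remain open. First, our non-existence example uses atomic data and a non-analytic loss, and we do not know whether flows exist for data with a smooth positive density on a convex domain. Second, Section 3 suggests that the constraint force of such a flow should be the gradient of a pressure. The correct evolution would then be a nonlocal equation for the density and this pressure.

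## References

[1] A. Abdollahpoorrostam, E. Sharifian, B. Şen, M. Cuturi and D. Kuhn. Brenier meets adversarial training: Optimal transport geometry for robust learning. arXiv:2609.31363, 2026.

[2] C. D. Aliprantis and K. C. Border. *Infinite Dimensional Analysis*. 3rd ed., Springer, 2006.

[3] L. Ambrosio, N. Gigli and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2005.

[4] G. Bouchitté, C. Jimenez and M. Rajesh. A new $L^\infty$ estimate in optimal mass transport. *Proc. Amer. Math. Soc.* 135 (2007), 3525–3535.

[5] Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.* 44 (1991), 375–417.

[6] T. Champion, L. De Pascale and P. Juutinen. The ∞-Wasserstein distance: Local solutions and existence of optimal transport maps. *SIAM J. Math. Anal.* 40 (2008), 1–20.

[7] I. J. Goodfellow, J. Shlens and C. Szegedy. Explaining and harnessing adversarial examples. arXiv:1412.6572, 2014.

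[8] A. Kurakin, I. Goodfellow and S. Bengio. Adversarial machine learning at scale. arXiv:1611.01236, 2016.

[9] V. Leplat, S. Mayorga, R. Hildebrand and A. Gasnikov. Norm-constrained flows and sign-based optimization: Theory and algorithms. arXiv:2508.18510, 2025.

[10] S. Lisini. Absolutely continuous curves in extended Wasserstein–Orlicz spaces. arXiv:1402.7328, 2014.

[11] L. Weigand, T. Roith and M. Burger. Adversarial flows: A gradient flow characterization of adversarial attacks. *European J. Appl. Math.* 37 (2026), 123–179. arXiv:2406.05376.

[12] S. Yablo. Paradox without self-reference. *Analysis* 53 (1993), 251–252.
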